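# LIMITING POINTS AND LIMITING SETS OF A NON-INTERIOR-POINT TRAJECTORY FOR NONLINEAR $P_*$-COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-interior-point trajectory of Zhao and Li depends on a regularization exponent $p$, a smoothing exponent $q$, two shift vectors, and a positive weight vector. We ask which solutions it can approach as the weight vector varies. Consider a solvable complementarity problem with a continuous $P_*$-function, and the parameters with $p<q$ for which Zhao and Li proved convergence in the monotone case. We show that the limiting points are exactly the solutions that are properly efficient, in Geoffrion's sense, for the criteria $x_1^2,\dots,x_n^2$. The solution set need not be convex. For the same parameters we determine all possible limiting sets of a single trajectory, as the function ranges over the continuous $P_*$-functions with a given solution set. They are the nonempty compact connected sets of uniformly properly efficient solutions. Hence the trajectory converges for all these functions if and only if the solution set has a least element. For $p\ge q$ and zero shifts, we characterize the limiting points by logarithmic criteria, provided that a strictly complementary solution exists and, if $p>q$, that the solution set is bounded. Finally, no sequence of homotopy parameters fixed in advance gives convergence for all smooth planar $P_*$-problems with nonempty compact solution sets.

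**Key words.** Complementarity problems, non-interior-point methods, Tikhonov regularization, $P_*$-functions, proper efficiency, least element solutions

**AMS subject classifications.** 90C33, 90C29, 65K10

## 1. Introduction

Given a continuous map $f:R^n\to R^n$, the complementarity problem (CP) asks for a vector $x$ with
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$
We denote its solution set by $S$. The map $f$ is a $P_*(\tau)$-function, where $\tau\ge0$, if for all $x,x'$ the numbers $z_i=(x_i-x_i')(f_i(x)-f_i(x'))$ satisfy
$$(1+\tau)\sum_{z_i>0}z_i+\sum_{z_i<0}z_i\ge0 .$$
It is a $P_*$-function if this holds for some $\tau$; see [6, 13]. The case $\tau=0$ is monotonicity.

When $S$ has more than one point, a continuation method makes a choice among the solutions. For monotone problems this choice is well understood. Tikhonov regularization leads to the least norm solution. Weighted central paths, under strict feasibility and strict complementarity, lead to weighted centers of the solution set (McLinden [8]; Kojima, Mizuno, and Noma [7]). Less is known without monotonicity. For $P_0$-functions, Sznajder and Gowda [11] showed that the accumulation points of the Tikhonov trajectory are weak Pareto minimal solutions, and they studied convergence in the polynomial case. Tseng [12] considered limiting points and error bounds for more general regularizations.

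Zhao and Li [13] combined regularization with smoothing. Their trajectory depends on exponents $p,q$ and on a weight vector $a>0$. For a solvable CP and suitable parameters with $p<q$, Theorems 5.1 and 5.3 of [13] give the following information.

(i) If $f$ is monotone, the trajectory converges to the minimizer of $\sum_i a_i^px_i^2$ over $S$.

(ii) If $f$ is a $P_*$-function and $S$ has a least element, the trajectory converges to that element.

(iii) If $f$ is semimonotone, in particular if it is a $P_*$-function, every limiting point is weak Pareto minimal.

An interior version of the trajectory and an algorithm that traces it appear in [14, 15].

The vector $a$ is at the user's disposal. It is therefore natural to ask: *which solutions can be selected by choosing $a$?* For monotone problems, $S$ is convex and the answer follows from (i) and Geoffrion's theorem on weighted sums [4]. For $P_*$-problems both ingredients are missing. The solution set may be nonconvex, and a limiting point need not minimize any weighted norm (Example 2.1). To our knowledge the question has not been considered.

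In this paper we show, for the parameters of (i) and (ii), that the selectable solutions of a solvable $P_*$-CP are exactly those that are properly efficient for $x_1^2,\dots,x_n^2$ (Theorem 4.1). This sharpens (iii) for $P_*$-functions and supplies a converse. Although the point selected by a given $a$ depends on $f$, the set of all selectable points depends only on $S$. The same theorem treats the unshifted trajectory with $p\ge q$ under strict complementarity, with $S$ bounded if $p>q$.

For the parameters of (i) and (ii) we then determine every set that can be the limiting set of one trajectory (Theorem 5.1). It follows that the least element hypothesis in (ii) cannot be replaced by any weaker hypothesis on $S$ (Theorem 5.2). It also follows that (i) is unstable: for every $\tau>0$, the limiting set can have dimension $n-1$.

Nonconvergent central paths and Tikhonov paths of infinite length are known in convex optimization (Gilbert, Gonzaga, and Karas [5]; Bolte and Pauwels [2]). In that setting the Tikhonov path still converges. We show that for $\tau>0$ no fixed way of driving the homotopy parameters to zero ensures convergence (Theorem 5.3).

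Section 2 recalls the trajectory and defines the relevant sets of efficient solutions. Section 3 studies the dependence of the trajectory on $a$. Limiting points are characterized in section 4 and limiting sets in section 5. Section 6 contains closing remarks.

*Notation.* Products, quotients, powers, logarithms, and inequalities of vectors are understood componentwise. Thus $xy$ is a vector, while $x^Ty$ is a scalar. We write $e=(1,\dots,1)^T$, $z^+=\max\{z,0\}$, $z^-=(-z)^+$, and $[x,y]=\{z:x\le z\le y\}$. The Euclidean norm is $\|\cdot\|$. A *continuum* is a nonempty compact connected set. Throughout, $\sigma=1+\tau$.

## 2. The trajectory and properly efficient solutions

Fix $p>0$ and $q\ge1$. The homotopy map of [13] is
$$H(u,x,y)=\Big(u,\ \ x+y-\sqrt{(x-y)^2+4u^q},\ \ y-f(x)-u^px\Big).$$
Let $(a,b,c)\in R^n_{++}\times R^{2n}$ and $\theta\in(0,1]$. By [13, Lemma 2.2], the equation $H(u,x,y)=\theta(a,b,c)$ means that $u=\theta a$ and
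$$
\begin{gathered}
y=f(x)+\theta^pa^px+\theta c,\qquad x-\theta b/2>0,\qquad y-\theta b/2>0,\\
(x-\theta b/2)(y-\theta b/2)=\theta^qa^q .
\end{gathered}\tag{2.1}
$$
We use the following known facts. Parts (i) and (ii) are contained in [13, Theorems 3.1 and 4.2]. Part (iii) is the existence theorem of Facchinei and Kanzow [3] and Ravindran and Gowda [10], applied to $f/d$.

**LEMMA 2.1.** *Let $f$ be a continuous $P_*$-function.*

(i) *The system (2.1) has a unique solution, and this solution is continuous in $\theta\in(0,1]$.*

(ii) *If $S$ is nonempty and bounded, this solution is bounded on $(0,1]$.*

(iii) *For every $d\in R^n_{++}$, the CP with the function $f(x)+dx$ has a unique solution, denoted by $T(d)$.*

We keep $p,q,b,c$ fixed and write $x(\theta,a)$ for the $x$-part of the solution of (2.1). Its accumulation points as $\theta\to0$ are called *limiting points*. They form the *limiting set* $\Omega(a)$, which is contained in $S$. We write $\Omega_f$ and $T_f$ when the function has to be specified.

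**EXAMPLE 2.1.** Let $n=2$, $\tau>0$, and $f(x)=h(x)e$, where
$$h(x)=x_1+x_2+\tau\max\{x_1,x_2\}-1.$$
For any $x,x'$ there is an $\omega\in[e,\sigma e]$ with $h(x)-h(x')=\omega^T(x-x')$. Hence $\omega^T[(x-x')(f(x)-f(x'))]\ge0$, and $f$ is a $P_*(\tau)$-function.

The set $S$ consists of two segments leaving $x^*=e/(2+\tau)$ in the directions $(1,-\sigma)$ and $(-\sigma,1)$. For $a=e$ and $b=c=0$, the trajectory converges to $x^*$ by symmetry. The two directions add up to $-\tau e$. Therefore every function $d^Tx^2$ with $d>0$ decreases along one of them, and $x^*$ is not even a local minimizer of such a function over $S$.

We shall work under one of the following conditions. The first two are those of [13, Theorem 5.1].

(C1) $p<1$ and $b\le0$.

(C2) $p<q$ and $b=c=0$.

(C3) $p=q$, $b=c=0$, and some solution $v$ is strictly complementary, i.e., $v+f(v)>0$.

(C4) $p>q$, $b=c=0$, some solution is strictly complementary, and $S$ is bounded.

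Put $r=\min\{p,q\}$. Let $\hat S=S$ under (C1) or (C2), and let $\hat S$ be the set of strictly complementary solutions under (C3) or (C4). Define a continuous vector of criteria $\chi:\hat S\to R^n$ by
$$
\chi(x)=\begin{cases}x^2/2&\text{under (C1) or (C2)},\\ x^2/2-\log(x+f(x))&\text{under (C3)},\\ -\log(x+f(x))&\text{under (C4)}.\end{cases}
$$
For $K\ge1$, let
$$\Phi_K(z)=K\|z^+\|_1-\|z^-\|_1=\max\{\omega^Tz:\ \omega\in[e,Ke]\}.$$
This function is continuous, positively homogeneous, and nondecreasing in each component. The $P_*(\tau)$-property reads
$$\Phi_\sigma\big((x-x')(f(x)-f(x'))\big)\ge0\quad\text{for all }x,x'.\tag{2.2}$$
The next lemma is immediate from the two formulas for $\Phi_K$.

**LEMMA 2.2.** *Let $K,L\ge1$ and $z\in R^n$.*

(i) *If $h\ge0$ and $\Phi_K(z-h)\ge0$, then $e^Th\le\Phi_K(z)\le K\|z\|_1$.*

(ii) *If $m\in[e,Le]$, then $\Phi_K(mz)\le\Phi_{KL}(z)$.*

(iii) *If $m_i=1$ whenever $z_i>0$, and $m_i=KL$ whenever $z_i<0$, then $\Phi_K(mz)=-K\Phi_L(-z)$.*

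For $d>0$ and $K\ge1$, define
$$E_K(d)=\big\{x\in\hat S:\ \Phi_K\big(d(\chi(v)-\chi(x))\big)\ge0\ \text{ for all }v\in\hat S\big\},\qquad E=\bigcup_{K\ge1}E_K(d).$$
Thus $x\in E_K(d)$ if, on passing from $x$ to any other point of $\hat S$, the total weighted decrease of the criteria is at most $K$ times their total weighted increase. The set $E$ does not depend on $d$. It is the set of *properly efficient* points of $\chi$ on $\hat S$ in the sense of Geoffrion [4], whose definition is the same with the maximum norm in place of $\|\cdot\|_1$. We call a set *uniformly properly efficient* if it lies in a single $E_K(d)$. Under (C1) or (C2), all these sets are determined by $S$ alone.

## 3. Dependence of the trajectory on the weight vector

In this section $f$ is a continuous $P_*(\tau)$-function with $S\neq\emptyset$. A trajectory need not converge. We show, however, that the trajectories for all weight vectors converge along a common sequence of parameters, and that the limit depends continuously on the weight vector.

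Given $d,w\in R^n_+$, call $x$ a *$(d,w)$-point* if
$$x\ge0,\qquad y:=f(x)+dx\ge0,\qquad xy=w.$$
The solutions of the CP are the $(0,0)$-points, and $T(d)$ is the $(d,0)$-point. If $b=c=0$, then $x(\theta,a)$ is a $(\theta^pa^p,\theta^qa^q)$-point.

**LEMMA 3.1.** *Let $x$ be a $(d,w)$-point with $d>0$, and let $x'$ be a $(d',w')$-point. Let $y,y'$ be the associated vectors. Then*
$$\big\|\sqrt{xy'}-\sqrt{x'y}\big\|^2+\tfrac12\big\|\sqrt d\,(x-x')\big\|^2\le\sigma\big\|\sqrt w-\sqrt{w'}\big\|^2+\tfrac\sigma2\big\|(d'-d)x'/\sqrt d\,\big\|^2 .$$

*Proof.* We have $f(x)-f(x')=(y-y')+(d'x'-dx)$. Since $(xy')(x'y)=ww'$,
$$(x-x')(y-y')=\big(\sqrt w-\sqrt{w'}\big)^2-\big(\sqrt{xy'}-\sqrt{x'y}\big)^2 .$$
Moreover,
$$(x-x')(d'x'-dx)=(d'-d)x'(x-x')-d(x-x')^2\le\frac{(d'-d)^2(x')^2}{2d}-\frac d2(x-x')^2 .$$
Add these relations and apply (2.2) and Lemma 2.2(i). $\square$

In particular, for all $\varepsilon>0$, $d,d'>0$, and $v\in S$,
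$$\big\|\sqrt d\,(T(\varepsilon d)-v)\big\|^2\le\sigma\big\|\sqrt d\,v\big\|^2,\tag{3.1}$$
$$\big\|\sqrt d\,(T(\varepsilon d)-T(\varepsilon d'))\big\|^2\le\sigma\big\|(d'-d)\,T(\varepsilon d')/\sqrt d\,\big\|^2.\tag{3.2}$$

**LEMMA 3.2.** *Under (C1) or (C2), $x(\theta,a)-T(\theta^pa^p)\to0$ as $\theta\to0$.*

*Proof.* Let $(x,y)$ solve (2.1). Put $d=a^p$, $z=T(\theta^pd)$, and $\zeta=f(z)+\theta^pdz$. Then $z,\zeta\ge0$ and $z\zeta=0$. By (3.1), both vectors are bounded for $\theta\in(0,1]$. With $\bar x=x-\theta b/2>0$ and $\bar y=y-\theta b/2>0$, we have
$$f(x)-f(z)=\bar y-\zeta-\theta^pd(x-z)+\theta(b/2-c).$$
Since $b\le0$,
$$(x-z)(\bar y-\zeta)=(\bar x-z)(\bar y-\zeta)+\theta b(\bar y-\zeta)/2\le\theta^qa^q-\theta b\zeta/2 .$$
Now (2.2) and Lemma 2.2(i) give
$$\big\|\sqrt d\,(x-z)\big\|^2\le\sigma\theta^{q-p}\|a^q\|_1+\sigma\theta^{1-p}\big(\|b\zeta/2\|_1+\|(b/2-c)(x-z)\|_1\big).$$
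Under either condition the right-hand side is $o(1)(1+\|x-z\|)$. Hence $x-z\to0$. $\square$

**PROPOSITION 3.1.** *Let one of (C1)–(C4) hold. Every sequence in $(0,1]$ tending to zero has a subsequence $\{\theta_k\}$ for which there is a continuous map $\Lambda:R^n_{++}\to\hat S$ such that*
$$x(\theta_k,a)\to\Lambda(a^r)\quad\text{for every }a>0 .$$
*Moreover, for every $d>0$, the point $\hat x=\Lambda(d)$ satisfies*
$$\Phi_\sigma\big(d(\chi(v)-\chi(\hat x))\big)>0\quad\text{for all }v\in\hat S\setminus\{\hat x\}.\tag{3.3}$$

*Proof.* Suppose first that (C1) or (C2) holds. By (3.1) and (3.2), the maps $d\mapsto T(\varepsilon d)$, $\varepsilon>0$, are pointwise bounded and equicontinuous at each point. The Arzelà–Ascoli theorem and Lemma 3.2 provide the subsequence and the map $\Lambda$.

For $z=T(\varepsilon d)$ and $v\in S$, complementarity gives $(z-v)(f(z)-f(v))\le\varepsilon dz(v-z)$. Hence $\Phi_\sigma(dz(v-z))\ge0$, and in the limit $\Phi_\sigma(d\hat x(v-\hat x))\ge0$. Since
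$$\hat x(v-\hat x)=v^2/2-\hat x^2/2-(v-\hat x)^2/2,\tag{3.4}$$
inequality (3.3) follows from Lemma 2.2(i).

Suppose now that (C3) or (C4) holds. For each $a$, the trajectory is bounded on $(0,1]$. Under (C3) this follows from Lemma 3.1 with $x'\in S$, after division by $\theta^p$. Under (C4) it is Lemma 2.1(ii).

Apply Lemma 3.1 to $x=x(\theta,a)$ and $x'=x(\theta,a')$, put $\rho=x/x'$, and divide by $\theta^q$. Since $\theta^{p-q}\le1$, we obtain
$$\Big\|\sqrt{(a')^q\rho}-\sqrt{a^q/\rho}\Big\|^2\le\sigma\big\|a^{q/2}-(a')^{q/2}\big\|^2+\tfrac\sigma2\big\|((a')^p-a^p)x'/a^{p/2}\big\|^2 .$$
Fix $a'$ and let $a\to a'$. The right-hand side tends to zero uniformly in $\theta$. Thus $\rho\to e$ and $x-x'=(\rho-e)x'\to0$, uniformly in $\theta$. The Arzelà–Ascoli theorem again gives a subsequence and a continuous map $\Lambda$ with values in $S$.

Let $d=a^q$, let $(x,y)$ solve (2.1), and let $v\in S$. Then
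$$(x-v)(y-f(v))=\theta^qd\,\big(e-v/x-f(v)/y\big).$$
Therefore (2.2) yields
$$\Phi_\sigma\Big(d\big(e-v/x-f(v)/y\big)+\theta^{p-q}a^px(v-x)\Big)\ge0,\tag{3.5}$$
and, by Lemma 2.2(i),
$$d^T\big(v/x+f(v)/y\big)\le\sigma\big\|d+\theta^{p-q}a^px(v-x)\big\|_1 .\tag{3.6}$$
Take any $v\in\hat S$ and let $\theta=\theta_k\to0$, so that $(x,y)\to(\hat x,f(\hat x))$. The right-hand side of (3.6) is bounded. Hence $\hat x_i>0$ whenever $v_i>0$, and $f_i(\hat x)>0$ whenever $f_i(v)>0$. It follows that $\hat x\in\hat S$, that $\hat x$ and $v$ have the same support, and that
$$v/x+f(v)/y\to\pi:=(v+f(v))/(\hat x+f(\hat x)).$$
The limit of (3.5) is
$$\Phi_\sigma\big(d\,[\,e-\pi+\lambda\hat x(v-\hat x)\,]\big)\ge0,$$
where $\lambda=1$ under (C3) and $\lambda=0$ under (C4). If $v\ne\hat x$, then $\pi\ne e$. By (3.4) and the inequality $1-t<-\log t$ for $0<t\ne1$, the vector in brackets is at most $\chi(v)-\chi(\hat x)$, with strict inequality in some component. Lemma 2.2(i) gives (3.3). $\square$

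We call any map $\Lambda$ obtained in this way a *limit map*. By the proposition, $\Omega(a)$ is the set of values $\Lambda(a^r)$ of all limit maps.

## 4. Characterization of the limiting points

For convex problems, the weights belonging to a properly efficient point come from a separating hyperplane. Here we obtain them from a fixed point argument. The device of seeking a fixed point in a space of weights is familiar from Negishi's work in welfare economics [9].

**THEOREM 4.1.** *Let $f$ be a continuous $P_*(\tau)$-function with $S\ne\emptyset$, and let one of (C1)–(C4) hold. Then*
$$\bigcup_{a>0}\Omega(a)=E .$$
*More precisely, the following statements hold.*

(i) *For every $a>0$, the set $\Omega(a)$ is a continuum contained in $E_\sigma(a^r)$.*

(ii) *For every limit map $\Lambda$, every $d>0$, and every $K\ge1$,*
$$E_K(d)\subseteq\Lambda([d,\sigma Kd])\subseteq E_{\sigma^2K}(d).$$

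*Proof.* (i) The inclusion follows from (3.3). By Proposition 3.1 the trajectory is bounded as $\theta\to0$, and by Lemma 2.1 it is continuous. Thus $\Omega(a)$ is the intersection of the nested continua $\mathrm{cl}\{x(\theta,a):0<\theta\le\delta\}$, and so it is a continuum.

(ii) The second inclusion follows from (3.3) and Lemma 2.2(ii). For the first, let $v\in\hat S$, and let $\Pi$ be the projection onto the box $[e,\sigma Ke]$. By Brouwer's theorem, the continuous map
$$m\mapsto\Pi\big(m+\chi(\Lambda(md))-\chi(v)\big)$$
has a fixed point $m$ in this box. Put $\hat x=\Lambda(md)$. The fixed point equation says that $m_i=\sigma K$ if $\chi_i(\hat x)>\chi_i(v)$, and that $m_i=1$ if $\chi_i(\hat x)<\chi_i(v)$. By Lemma 2.2(iii),
$$\Phi_\sigma\big(md(\chi(v)-\chi(\hat x))\big)=-\sigma\,\Phi_K\big(d(\chi(\hat x)-\chi(v))\big).\tag{4.1}$$
If $v\in E_K(d)$, the right-hand side is nonpositive. By (3.3), applied with the weight $md$, the left-hand side is positive unless $\hat x=v$. Therefore $v=\Lambda(md)$.

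Finally, (i) shows that every limiting point lies in $E$, and (ii) shows that every point of $E$ is a limiting point. $\square$

*Remark* 4.1. If $f$ is monotone, (3.3) says that $\hat x$ is the unique minimizer of $d^T\chi$ over $\hat S$. The entire trajectory then converges under each of (C1)–(C4). In particular, linearity is not needed for the convergence statement of [13, Theorem 5.2(ii)]. If $f$ is a polynomial $P_*$-function, the bounded curve $\varepsilon\mapsto T(\varepsilon d)$ is semialgebraic and hence convergent (compare [11]). By Lemma 3.2, the trajectory then converges under (C1) or (C2). In these cases every point of $E$ is the limit of an entire trajectory.

The theorem also gives information about $S$ itself. A solution $v$ is *Pareto minimal* if no other solution $x$ satisfies $x\le v$. Part (i) below is a density theorem of Arrow–Barankin–Blackwell type [1], with the $P_*$-property taking the place of convexity.

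**COROLLARY 4.1.** *Let $f$ be a continuous $P_*$-function with $S\neq\emptyset$, and let $E$ be defined by $\hat S=S$ and $\chi(x)=x^2/2$.*

(i) *The set $E$ is a nonempty, path connected, dense subset of the set of Pareto minimal solutions. In particular, the latter set is connected.*

(ii) *The set $E$ is a singleton if and only if $S$ has a least element.*

*Proof.* Choose parameters satisfying (C2) and a limit map $\Lambda$. By Theorem 4.1, $E=\Lambda(R^n_{++})$, which is nonempty and path connected. Its points are Pareto minimal by definition.

Let $v$ be Pareto minimal, and let $x^K\in E$ be the point $\hat x$ constructed in the last proof for $d=e$. The left-hand side of (4.1) is nonnegative, so
$$K\big\|\big((x^K)^2-v^2\big)^+\big\|_1\le\big\|\big(v^2-(x^K)^2\big)^+\big\|_1\le\|v\|^2 .$$
Thus $x^K$ is bounded as $K\to\infty$, and each of its accumulation points is a solution $x\le v$. Hence $x^K\to v$, which proves (i).

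A least element is the only Pareto minimal solution, so in its presence $E$ is a singleton. Conversely, let $E=\{v\}$. By (i), $v$ is the only Pareto minimal solution. For any $v'\in S$, a minimizer of $e^Tx$ over the compact set $S\cap[0,v']$ is Pareto minimal. Therefore $v\le v'$. $\square$

We close the section by examining the hypotheses of Theorem 4.1. Boundedness of $S$ in (C4) is necessary for a limiting point to exist. Indeed, (3.6) was derived without it. If $p>q$, $b=c=0$, and $\hat x\in\Omega(a)$, then (3.6) gives $dv\le\sigma\|d\|_1\hat x$ for all $v\in S$.

The first example below shows that the theorem does not extend to $P_0$-functions. The second shows that strict complementarity cannot be dropped when $p\ge q$.

**EXAMPLE 4.1.** Let $n=2$ and $f(x)=(x_2-1)e$. This is an affine $P_0$-function with $S=\{(t,1):t\ge0\}$. Under (C2) we have $E=\{(0,1)\}$. The second component of (2.1) gives $x_2-1=-\theta^p(a_2^p+o(1))$. The first then gives
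$$x_1\big(a_1^px_1-a_2^p+o(1)\big)=\theta^{q-p}a_1^q,$$
with both factors positive. Hence $x_1\to(a_2/a_1)^p$. The limiting points are exactly the solutions that are *not* in $E$.

**EXAMPLE 4.2.** Let $n=2$, $p\ge q$, and $b=c=0$. Let $\Pi$ be the projection onto the closed unit disc, and put
$$g(x)=\big((x_1-2)^+,\,x_2\big),\qquad f(x)=\Pi(x_1-3,\,x_2)+(1,0).$$
Both maps are monotone, have the solution set $S=[0,2]\times\{0\}$, and vanish on $S$. Every trajectory of $g$ converges to $(1,0)$ if $p=q$, and to $(2,0)$ if $p>q$.

For $f$ we have $(f_1-1)^2+f_2^2\le1$, so $2f_1\ge f_2^2$. Also $f_2\ge x_2/4$ for $x\ge0$ near $S$. Thus $8f_1\ge x_2f_2$ there. Along the trajectory, $x_1f_1\le\theta^qa_1^q$ and $x_2f_2=\theta^q(a_2^q+o(1))$. Hence every point of $\Omega_f(a)$ satisfies $x_1\le8(a_1/a_2)^q$, which can be made arbitrarily small. So without strict complementarity, the set of all limiting points is not determined by $S$ and the values of the function on $S$.

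## 5. Limiting sets and convergence of the trajectory

By Theorem 4.1(i), a limiting set is a uniformly properly efficient continuum. We now show that under (C1) or (C2) there is no other restriction. The idea is to build the weight adjustment used in the proof of Theorem 4.1 into the function itself. The following lemma does this without changing the solution set.

**LEMMA 5.1.** *Let $g$ be a continuous $P_*(\tau_0)$-function with nonempty solution set $S$, and let $L\ge1$. For $i=1,\dots,n$, let $m_i:R^2\to[1,L]$ be continuous and nondecreasing in its second argument. Assume that for every $M>0$,*
$$\sup\{|m_i(s+h,t)-m_i(s,t)|:\ |h|\le M,\ t\in R\}\to0\quad\text{as }s\to\infty.\tag{5.1}$$
*Then there is a continuous $P_*(\tau)$-function $f$, where $1+\tau=(1+\tau_0)L$, that has the solution set $S$ and the following property. If $d>0$, $\varepsilon_k\downarrow0$,*
$$z^k:=T_f(\varepsilon_kd)\to\hat x,\qquad\text{and}\qquad m_i(-\log\varepsilon_k,z_i^k)\to\bar m_i\quad(i=1,\dots,n),$$
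*then $T_g(\varepsilon_k\bar md)\to\hat x$.*

*Proof.* Put $\phi_i(t,y)=y$ for $y\ge0$. For $\xi>0$, put
$$\phi_i(t,-\xi)=-\int_0^\xi\frac{\mathrm d\eta}{m_i(-\log\eta,t)}=-\xi\int_0^\infty\frac{\exp(-h)\,\mathrm dh}{m_i(h-\log\xi,t)} .\tag{5.2}$$
The function $\phi_i$ is continuous and nondecreasing in $t$. Its difference quotients in the second argument lie in $[1/L,1]$. Define
$$f_i(x)=\phi_i(x_i,g_i(x)).$$
Then $f$ is continuous, and $f_i$ has the same sign as $g_i$ everywhere. Hence $f$ has the solution set $S$.

For any $x,x'$, monotonicity in $t$ gives
$$
\begin{aligned}
(x_i-x_i')(f_i(x)-f_i(x'))&\ge(x_i-x'_i)\big[\phi_i(x_i',g_i(x))-\phi_i(x_i',g_i(x'))\big]\\
&=\lambda_i(x_i-x_i')(g_i(x)-g_i(x'))
\end{aligned}
$$
with $\lambda_i\in[1/L,1]$. Let $z=(x-x')(g(x)-g(x'))$. Lemma 2.2(ii), with $m=1/\lambda$, gives $\Phi_{(1+\tau_0)L}(\lambda z)\ge\Phi_{1+\tau_0}(z)\ge0$. So $f$ is a $P_*(\tau)$-function.

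Now consider $z^k$. If $z_i^k>0$, then $f_i(z^k)=-\varepsilon_kd_iz_i^k$. By (5.2), the number $\xi=-g_i(z^k)$ equals $\varepsilon_k\omega_i^kd_iz_i^k$, where $\omega_i^k\in[1,L]$ is given by
$$\frac1{\omega_i^k}=\int_0^\infty\frac{\exp(-h)\,\mathrm dh}{m_i(h-\log\xi,z_i^k)} .$$
If $z_i^k=0$, then $g_i(z^k)\ge0$, and we set $\omega_i^k=1$. With these definitions, $z^k=T_g(\varepsilon_k\omega^kd)$.

If $\hat x_i>0$, then $\log\xi-\log\varepsilon_k$ stays bounded, so (5.1) and dominated convergence give $\omega_i^k\to\bar m_i$. If $\hat x_i=0$, then $z_i^k\to0$. Consequently $(\omega^k-\bar m)z^k\to0$. Inequality (3.2) for $g$, with the weights $\bar md$ and $\omega^kd$, now shows that $T_g(\varepsilon_k\bar md)-z^k\to0$. $\square$

**THEOREM 5.1.** *Let $g$ be a continuous $P_*(\tau_0)$-function with nonempty solution set $S$. Let (C1) or (C2) hold, fix $a>0$, and put $d=a^p$. For a set $C\subseteq R^n$, the following are equivalent.*

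(i) *$C=\Omega_f(a)$ for some continuous $P_*$-function $f$ with the solution set $S$.*

(ii) *$C$ is a continuum contained in $E_K(d)$ for some $K\ge1$.*

*If (ii) holds, then $f$ can be chosen as a $P_*(\tau)$-function with $1+\tau=(1+\tau_0)^2K$.*

*Proof.* Theorem 4.1(i) shows that (i) implies (ii). Assume (ii).

Since $C$ is compact and connected, for every $\delta>0$ there is a finite chain of points of $C$ that starts at a prescribed point, has steps shorter than $\delta$, and comes within $\delta$ of each point of $C$. Concatenate such chains for $\delta=1,1/2,1/3,\dots$, and interpolate linearly with unit time per step. This gives a bounded Lipschitz curve $\gamma:[1,\infty)\to R^n$ whose set of accumulation points at infinity is $C$.

Let $L=(1+\tau_0)K$ and $\ell(s)=\log\max\{s,3\}$. Define
$$m_i(s,t)=\min\Big\{L,\ 1+\ell(s)\big(t-\gamma_i(\ell(s))\big)^+\Big\}.$$
This function is continuous, nondecreasing in $t$, and locally Lipschitz in $s$. Where $1<m_i<L$, we have $|t-\gamma_i(\ell(s))|\le L$. Hence $\partial m_i/\partial s=O((\log s)/s)$ almost everywhere, uniformly in $t$, and (5.1) holds. Let $f$ be given by Lemma 5.1. We claim that
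$$T_f(\varepsilon d)-\gamma(\ell(-\log\varepsilon))\to0\quad\text{as }\varepsilon\to0.\tag{5.3}$$

Both terms are bounded. It therefore suffices to consider a sequence $\varepsilon_k\downarrow0$ along which the first term tends to $\hat x$, the second tends to $v\in C$, and the limit $\bar m$ of Lemma 5.1 exists, and to prove that $\hat x=v$.

Since $\ell(s)\to\infty$, we have $\bar m_i=L$ if $\hat x_i>v_i$, and $\bar m_i=1$ if $\hat x_i<v_i$. Both $\hat x$ and $v$ lie in $S\subseteq R^n_+$, and $v\in E_K(d)$. Thus Lemma 2.2(iii) gives
$$\Phi_{1+\tau_0}\big(\bar md(\chi(v)-\chi(\hat x))\big)=-(1+\tau_0)\,\Phi_K\big(d(\chi(\hat x)-\chi(v))\big)\le0 .$$
On the other hand, by Lemmas 5.1 and 3.2, $\hat x$ is the value at $\bar md$ of a limit map of $g$. Inequality (3.3) for $g$ forces $\hat x=v$. This proves (5.3), and Lemma 3.2 for $f$ gives $\Omega_f(a)=C$. $\square$

When $g$ is monotone, nothing is lost in the constants.

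**COROLLARY 5.1.** *Let $S\neq\emptyset$ be the solution set of a CP with a continuous monotone function. Let (C1) or (C2) hold, let $\tau\ge0$ and $a>0$, and put $d=a^p$. The sets $\Omega_f(a)$, where $f$ ranges over the continuous $P_*(\tau)$-functions with the solution set $S$, are exactly the continua contained in*
$$E_{1+\tau}(d)=\Big\{\operatorname*{argmin}_{x\in S}\ (d')^Tx^2:\ \ d\le d'\le(1+\tau)d\Big\}.$$

*Proof.* Combine Theorem 4.1(i) with Theorem 5.1 for $\tau_0=0$ and $K=1+\tau$. The displayed identity follows from Theorem 4.1(ii) and Remark 4.1, applied to the monotone function. $\square$

**EXAMPLE 5.1.** The monotone function $g(x)=(e^Tx-1)e$ has the unit simplex as its solution set. For $a=e$, Corollary 5.1 gives
$$E_{1+\tau}(e)=\{x\in S:\ \max_ix_i\le(1+\tau)\min_ix_i\}.$$
For every $\tau>0$, this set has dimension $n-1$ and is itself a limiting set. Moreover, every continuum in $R^{n-1}$ is similar to the limiting set of a $P_*(\tau)$-problem whose solution set is the simplex.

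We can now prove a converse of [13, Theorem 5.1(i)].

**THEOREM 5.2.** *Let $g$ be a continuous $P_*(\tau_0)$-function with nonempty solution set $S$, and let (C1) or (C2) hold. Fix $\bar a>0$ and $\tau>\tau_0$. The following are equivalent.*

(i) *$S$ has a least element.*

(ii) *For every continuous $P_*$-function with the solution set $S$, the trajectory $x(\theta,\bar a)$ converges as $\theta\to0$.*

(iii) *For every continuous $P_*(\tau)$-function with the solution set $S$ and every $a>0$, the trajectory $x(\theta,a)$ converges as $\theta\to0$.*

*Proof.* That (i) implies (ii) and (iii) is [13, Theorem 5.1(i)]; it also follows from Theorem 4.1 and Corollary 4.1. Suppose that (i) fails. By Corollary 4.1, $E$ contains two distinct points. Let $\Lambda$ be a limit map of $g$.

For $d=\bar a^p$ and large $K$, both points lie in $E_K(d)$. By Theorem 4.1(ii), the set $\Lambda([d,(1+\tau_0)Kd])$ is a uniformly properly efficient continuum containing them. By Theorem 5.1 it is a limiting set, so (ii) fails.

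To disprove (iii), we may assume that all trajectories of $g$ converge. Then $T_g(\varepsilon d)\to\Lambda(d)$ as $\varepsilon\to0$, for every $d>0$. Put $L=(1+\tau)/(1+\tau_0)>1$. The interiors of the boxes $[d,Ld]$ cover the connected set $R^n_{++}$, and $\Lambda$ is not constant. Hence $\Lambda(\mu d)\ne\Lambda(d)$ for some $d>0$ and some $\mu\in[e,Le]$.

Apply Lemma 5.1 with $m_i(s,t)=1+(\mu_i-1)\sin^2\ell(s)$, where $\ell$ is as in the proof of Theorem 5.1. Taking sequences on which $\sin^2\ell(-\log\varepsilon_k)$ equals $0$ or $1$, we find that both $\Lambda(d)$ and $\Lambda(\mu d)$ belong to $\Omega_f(d^{1/p})$. So (iii) fails. $\square$

One might hope to restore convergence by using other exponents, or by approaching the origin along a curve instead of the segment $\theta(a,b,c)$. Our last result excludes every such choice that is made independently of $f$, even for smooth functions. As in [2], the function is built by interpolating prescribed values on a sequence of scales.

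**THEOREM 5.3.** *Let $\tau>0$, $p>0$, and $q\ge1$, and let $(u^k,b^k,c^k)\in R^2_{++}\times R^4$ be any sequence tending to zero. There is a $P_*(\tau)$-function $f:R^2\to R^2$ of class $C^\infty$, with a nonempty compact solution set, such that the sequence $\{x^k\}$ defined by $H(u^k,x^k,y^k)=(u^k,b^k,c^k)$ does not converge.*

*Proof.* For large $k$ and $x\in[1,2]^2$, the equation for $x^k$ is equivalent to $f(x)+\psi^k(x)=0$, where $\psi^k(x)=(\psi_1^k(x_1),\psi_2^k(x_2))$ and
$$\psi_i^k(t)=(u_i^k)^pt+c_i^k-\frac{b_i^k}2-\frac{(u_i^k)^q}{t-b_i^k/2}.$$
We use only two properties of the functions $\psi_i^k$: they are strictly increasing on $[1,2]$, and they tend to zero uniformly there.

We shall construct $f$, indices $k_1<k_2<\cdots$, and a nonconvergent sequence $\{z^j\}\subseteq(1,2)^2$ such that
$$f(z^j)=-\psi^{k_j}(z^j).\tag{5.4}$$
By the uniqueness in Lemma 2.1(i), this gives $x^{k_j}=z^j$. Compactness of the solution set is arranged at the end.

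Passing to a subsequence, we may assume that for each $i$ the numbers $\psi^k_i(3/2)$ are all nonnegative or all nonpositive. The reflection $x_i\to3-x_i$, $f_i\to-f_i$ preserves (2.2) and replaces $\psi_i^k(t)$ by $-\psi_i^k(3-t)$. So we may assume that $\psi^k>0$ on $(3/2,2)^2$.

On this square, the ratio $h_k(x)=\psi_2^k(x_2)/\psi_1^k(x_1)$ is decreasing in $x_1$ and increasing in $x_2$. By Helly's selection theorem, we may assume that $h_k(7/4-t,7/4+t)\to h(t)\in[0,\infty]$ for $|t|<1/4$, where $h$ is nondecreasing. For $t<t'$, the values of $h_k$ on the open square
$$B=(7/4-t',\,7/4-t)\times(7/4+t,\,7/4+t')$$
lie between its values at the two corners corresponding to $t$ and $t'$. We choose $B$ and a vector $\nu$ as follows.

*Case* 1: $h$ takes the value $0$ or $\infty$. After interchanging the coordinates if necessary, we can choose $B$ so that $h_k\to0$ uniformly on $B$. Put $\nu=(1,0)$.

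*Case* 2: $h$ is finite and positive. Choose $t<t'$ near a continuity point of $h$, so that $h(t')<\sigma h(t)$. Then there is a $\rho>0$ such that $\rho<h_k<\sigma\rho$ on $B$ for all large $k$. Put $\nu=(1,\rho)$.

Choose distinct $v,v'\in B$ with $\nu^Tv=\nu^Tv'$. Let $t_j=4^{-j}\delta$, and put $z^j=v-(t_j,0)$ for odd $j$ and $z^j=v'-(t_j,0)$ for even $j$. Here $\delta\in(0,1]$ is so small that all $z^j$ lie in $B$. Note that $\nu^T(z^j-v)=-t_j$.

Choose $k_j$ inductively, increasing so fast that the vectors
$$\Delta^j=\psi^{k_j}(z^j)-\psi^{k_{j+1}}(z^{j+1})$$
are positive, satisfy $\|\Delta^j\|<t_j^{\,j}$, and have
$$\Delta_2^j/\Delta^j_1<t_j/4\ \text{ in Case 1},\qquad \rho<\Delta_2^j/\Delta^j_1<\sigma\rho\ \text{ in Case 2}.$$
This is possible because $\psi^{k_j}(z^j)$ itself satisfies these strict inequalities for large $k_j$, and the next term can be made arbitrarily small.

Let $\nu^j=\Delta^j/\Delta_1^j$ in Case 1 and $\nu^j=\nu$ in Case 2. Take a nondecreasing $C^\infty$ function $\beta$ that equals $-1$ on $(-\infty,-3/4]$ and $0$ on $[-1/2,\infty)$. Define
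$$f(x)=\sum_{j\ge1}\beta\big((\nu^j)^T(x-v)/t_j\big)\,\Delta^j .$$
The derivatives of order $N$ of the $j$th term are $O(t_j^{\,j-N})$, uniformly in $x$. Hence $f$ is of class $C^\infty$.

For all $j$ and $l$, we have $|(\nu^j)^T(z^l-v)+t_l|\le t_j/4$. At $x=z^l$, the coefficient of $\Delta^j$ is therefore $-1$ for $j\ge l$ and $0$ for $j<l$. The sum telescopes, and (5.4) follows. By continuity, $f(v)=0$.

In Case 1, every term of the series is monotone, and so is $f$. In Case 2, $f(x)-f(x')$ equals $\nu^T(x-x')$ times a nonnegative combination of the $\Delta^j$. Such a combination has the form $\lambda(1,\omega\rho)$ with $\lambda\ge0$ and $\omega\in[1,\sigma]$. Using the weights $(\omega,1)$, we get
$$\Phi_\sigma\big((x-x')(f(x)-f(x'))\big)\ge\lambda\omega\big(\nu^T(x-x')\big)^2\ge0 .$$
So $f$ is a $P_*(\tau)$-function in both cases.

Finally, return to the original coordinates, in which still $v\in(1,2)^2$ and $f(v)=0$. Let $\eta$ be a nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,2]$, and put $\tilde f(x)=f(x)+\eta(x)$, with $\eta$ applied componentwise. Then $\tilde f$ is a $P_*(\tau)$-function, it satisfies (5.4), and $v$ solves its CP. If $x$ is any solution of this CP, then $(x-v)\tilde f(x)\le0$, and hence
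$$(x-v)(f(x)-f(v))\le-(x-v)\eta(x)\le0 .$$
By (2.2) for $f$, this forces $\eta(x)=0$, that is, $x\in[0,2]^2$. Thus $\tilde f$ has all the required properties. $\square$

## 6. Final remarks

Under (C1) or (C2), we have described the limiting behavior of the trajectory on solvable continuous $P_*$-problems in terms of the solution set. Varying the weight vector reaches all properly efficient solutions and no others. For a suitable function, a single trajectory accumulates on any prescribed uniformly properly efficient continuum. The solution set guarantees convergence exactly when it has a least element. The proof of Theorem 5.3 uses only that the perturbation of $f$ is separable, strictly increasing, and vanishing in the limit. It therefore applies equally to diagonal Tikhonov regularization and to weighted central paths.

Some cases are not covered. For $p\ge1$ and $(b,c)\ne0$, we have proved only the negative result of Theorem 5.3. Under (C3) or (C4), we have characterized the limiting points but not the limiting sets. The functions constructed in Theorem 5.1 are only shown to be continuous, and we do not know whether the constant $(1+\tau_0)^2K$ there can be reduced when $\tau_0>0$.

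## REFERENCES

[1] K. J. Arrow, E. W. Barankin, and D. Blackwell, *Admissible points of convex sets*, in Contributions to the Theory of Games, Vol. II, Princeton University Press, Princeton, 1953, pp. 87–91.

[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Programming, 195 (2022), pp. 553–603.

[3] F. Facchinei and C. Kanzow, *Beyond monotonicity in regularization methods for nonlinear complementarity problems*, SIAM J. Control Optim., 37 (1999), pp. 1150–1161.

[4] A. M. Geoffrion, *Proper efficiency and the theory of vector maximization*, J. Math. Anal. Appl., 22 (1968), pp. 618–630.

[5] J. C. Gilbert, C. C. Gonzaga, and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Programming, 103 (2005), pp. 63–94.

[6] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer-Verlag, Berlin, 1991.

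[7] M. Kojima, S. Mizuno, and T. Noma, *Limiting behavior of trajectories generated by a continuation method for monotone complementarity problems*, Math. Oper. Res., 15 (1990), pp. 662–675.

[8] L. McLinden, *An analogue of Moreau's proximation theorem, with application to the nonlinear complementarity problem*, Pacific J. Math., 88 (1980), pp. 101–161.

[9] T. Negishi, *Welfare economics and existence of an equilibrium for a competitive economy*, Metroeconomica, 12 (1960), pp. 92–97.

[10] G. Ravindran and M. S. Gowda, *Regularization of $P_0$-functions in box variational inequality problems*, SIAM J. Optim., 11 (2000), pp. 748–760.

[11] R. Sznajder and M. S. Gowda, *On the limiting behavior of the trajectory of regularized solutions of a $P_0$-complementarity problem*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, Dordrecht, 1999, pp. 371–379.

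[12] P. Tseng, *Error bounds for regularized complementarity problems*, in Ill-Posed Variational Problems and Regularization Techniques, Lecture Notes in Econom. and Math. Systems 477, Springer, Berlin, 1999, pp. 247–274.

[13] Y. B. Zhao and D. Li, *Existence and limiting behavior of a non-interior-point trajectory for nonlinear complementarity problems without strict feasibility condition*, SIAM J. Control Optim., 40 (2001), pp. 898–924.

[14] Y. B. Zhao and D. Li, *On a new homotopy continuation trajectory for nonlinear complementarity problems*, Math. Oper. Res., 26 (2001), pp. 119–146.

[15] Y. B. Zhao and D. Li, *A new path-following algorithm for nonlinear $P_*$ complementarity problems*, Comput. Optim. Appl., 34 (2006), pp. 183–214.
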